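# Periodic Optimal Controls of Linear Switched Systems and the Weight Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the Lie subalgebras of $\mathfrak{gl}_n(\mathbb R)$, reducible or not, in which the maximal Lyapunov exponent of every compact set of matrices is attained by a periodic control with values in its convex hull. The criterion is read from the vertices of the real weight polytope. Whenever it fails, the algebra contains a counterexample made of two matrices.

**Keywords.** Optimal Control, Switched Systems, Lyapunov Exponents, Lie Algebras, Averaging

## 1 Introduction

Let $S\subset\mathfrak{gl}_n(\mathbb R)$ be compact, and consider the switched system
$$\dot y=A(t)y,\qquad y\in\mathbb R^n. \tag{1.1}$$
A *control* is a measurable map $A:[0,\infty)\to\operatorname{conv}S$. If $X(t)$ is its fundamental matrix, the principal Lyapunov exponents of the control and of the system are
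$$\ell(A(\cdot))=\limsup_{t\to\infty}\frac1t\ln\|X(t)\|,\qquad \ell(S)=\sup_{A(\cdot)}\ell(A(\cdot)).$$
Allowing values in the convex hull does not change $\ell(S)$. A control is *optimal* if $\ell(A(\cdot))=\ell(S)$. Constant controls count as periodic.

How complicated an optimal control must be depends on the Lie algebra $\mathfrak g$ that contains $S$. By the work of Agrachev and Liberzon [1], as read in [2], constant controls suffice for all $S\subset\mathfrak g$ exactly when $\mathfrak g$ contains no copy of $\mathfrak{sl}_2(\mathbb R)$. Agrachev and Motta [2] treated pairs in $\mathfrak{sl}_2(\mathbb R)$, in any representation, by reducing them to constant and periodic controls. They proposed this as a building block for larger algebras. Here we find all the linear Lie algebras in which periodic controls suffice.

In terms of the dimension $n$ alone, the question was raised in [14] and is settled. Bochi and Morris [8] proved that periodic controls suffice in $\mathbb R^3$ and $\mathbb C^2$; the real case had been sketched in [13]. Morris [12] found four $4\times4$ matrices for which they do not, and asked whether fewer matrices can be used.

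To state the result, let $\mathfrak s$ be the sum of the noncompact simple ideals of a Levi subalgebra of $\mathfrak g$. Fix a Cartan decomposition $\mathfrak s=\mathfrak k\oplus\mathfrak p$, a maximal abelian subspace $\mathfrak a\subset\mathfrak p$ and a closed Weyl chamber $\mathfrak a^+$. Let $V_1,\dots,V_r$ be the composition factors of the $\mathfrak g$-module $\mathbb R^n$; we call them *blocks*. Each block has a highest restricted weight $\lambda_i\in\mathfrak a^*$ and a character $\chi_i(A)=\operatorname{tr}(A|V_i)/\dim V_i$.

The *weight polytope* of $\mathfrak g$ is the convex hull in $\mathfrak a^*\times\mathfrak g^*$ of the points $(w\lambda_i,\chi_i)$, with $w$ in the Weyl group. For a vertex $(\lambda,\chi)$ with $\lambda$ dominant, let $\mathfrak s_\lambda$ be the sum of the simple ideals of $\mathfrak s$ on which $\lambda$ is nonzero. Call the vertex *tame* if either

- $\mathfrak s_\lambda$ is $0$, $\mathfrak{sl}_2(\mathbb R)$ or $\mathfrak{sl}_2(\mathbb C)$, or
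- $\mathfrak s_\lambda\cong\mathfrak{sl}_3(\mathbb R)$ and $\lambda$ is a multiple of a fundamental weight.

The corresponding flag manifolds are a point, $S^1$, $S^2$ and $\mathbb{RP}^2$.

**Theorem 1.2 (Main Theorem).** *For a Lie subalgebra $\mathfrak g\subset\mathfrak{gl}_n(\mathbb R)$ the following are equivalent:*

1. *every nonempty compact $S\subset\mathfrak g$ has a periodic optimal control;*
2. *every pair $\{A,B\}\subset\mathfrak g$ has a periodic optimal control;*
3. *all dominant vertices of the weight polytope are tame.*

Thus, if 3 fails, $\mathfrak g+\mathbb R\,\mathrm{Id}$ contains a pair that is exponentially stable under each periodic control, but not under arbitrary switching. This happens for $\mathfrak{su}(2,1)$, $\mathfrak{so}(4,1)$ and $\mathfrak{sp}_4(\mathbb R)$ in every nontrivial representation.

The answer cannot be found block by block. Write $V_{m_1,m_2}$ for the irreducible representations of $\mathfrak{sl}_3(\mathbb R)$. Periodic controls do not suffice in $V_{1,1}$. They do suffice in $V_{1,1}\oplus V_{2,0}\oplus V_{0,2}$, and they fail again in $V_{3,3}\oplus V_{5,0}\oplus V_{0,5}$.

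**Corollary 1.3.** *Let $\mathfrak g$ be a finite-dimensional real Lie algebra.*

1. *Periodic controls suffice in all finite-dimensional representations of $\mathfrak g$ if and only if $\mathfrak s$ is $0$, $\mathfrak{sl}_2(\mathbb R)$ or $\mathfrak{sl}_2(\mathbb C)$.*
2. *They suffice in some faithful one if and only if each simple ideal of $\mathfrak s$ is $\mathfrak{sl}_2(\mathbb R)$, $\mathfrak{sl}_2(\mathbb C)$ or $\mathfrak{sl}_3(\mathbb R)$.*

The implication $3\Rightarrow1$ is a short reduction to [8]. The main work is $2\Rightarrow3$. We build pairs whose optimal extremals project to disjoint curves on a two-torus, and then make the rotation number irrational. This scheme comes from Aubry–Mather theory [4]; see [7] for minimizers near normally hyperbolic cylinders and [3] for tangent cones of Aubry–Mather sets. In our case the Hamiltonian is not smooth, and extremals can graze the switching surface, so that theory does not apply. We control the grazing by using optimality itself.

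In Section 2 we apply the Pontryagin Maximum Principle (PMP) and pass to an averaged system. Sections 3 and 4 show that a *regular* averaged system produces pairs with no periodic optimal control. Section 5 constructs two regular systems, and Section 6 goes through the cases of the Main Theorem. The results quoted from [5] and [8] are stated in the Appendix.

## 2 Reduction to an averaged problem and application of PMP

### 2.1 Optimal extremals

Let $S$ be a compact convex set of operators on a Euclidean space $W$, and let $h=\ell(S)$. The normalized system and its adjoint are
$$\dot x=(A(t)-h)x,\qquad \dot p=-(A(t)-h)^\top p. \tag{2.1}$$
An *extremal norm* is a norm $v$ that does not increase along the first equation. Its dual $v^*$ then does not increase backwards along the second. Extremal norms exist if $S$ is irreducible (Theorem A.1). We scale them to have mean value $1$ on the Euclidean unit sphere. The seminorms with this normalization form a compact set.

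An *optimal extremal* is a solution of (2.1) on $\mathbb R$ with $v(x)=v^*(p)=\langle p,x\rangle=1$. We represent it by the projector $\eta=xp^\top$, which satisfies $\dot\eta=[A(t),\eta]$.

**Lemma 2.2.**

1. *Suppose that for some number $h$ the first equation of (2.1) does not increase a norm and has a complete trajectory on its unit sphere. Then $h=\ell(S)$.*
2. *Every extremal norm has such a trajectory, and every such trajectory is part of an optimal extremal with the same control.*
3. *(PMP) Along an optimal extremal, $\operatorname{tr}(A(t)\eta)=\max_{A\in S}\operatorname{tr}(A\eta)=h$ almost everywhere.*

*Proof.* Part 1 is clear. For each $T>0$, some propagator over time $T$ has $v$-norm $1$, since otherwise submultiplicativity gives $\ell(S)<h$. Compactness yields a complete trajectory on the unit sphere. To obtain $p$, transport backwards a supporting functional at $x(T)$ and let $T\to\infty$.

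For part 3, differentiate at $s=0$ the inequalities $\langle p(t),e^{s(A-h)}x(t)\rangle\le1$, valid for $s\ge0$, and $\langle p(t),x(t+s)\rangle\le1$, valid for all $s$. ∎

### 2.2 Fast rotation

Let $\mathbb T=\mathbb R^k/2\pi\mathbb Z^k$, with $k\in\{1,2\}$, act on $W$ by rotations $R_\theta=\exp J_\theta$. Let $Q$ be an operator that has no nontrivial invariant subspace in common with $\mathbb T$. If $k=1$, put $\omega=\omega_0=1$. If $k=2$, let $\omega$ be close to $\omega_0=(1,\sqrt2)$. We study the two-mode system
$$\dot x=(\varepsilon^{-1}J_\omega+uQ)x,\qquad u\in[0,1]. \tag{2.3}$$
It is irreducible, because distinct weights of $\mathbb T$ in $W$ take distinct values at $\omega$.

In the *rotating frame* we replace $x(t)$ by $R_{\theta(t)}^{-1}x(t)$, where $\theta(t)=\omega t/\varepsilon$. The matrix of the system becomes $uQ_{\theta(t)}$, with $Q_\theta=R_\theta^{-1}QR_\theta$. As usual (see [9]), the averaged system and its Hamiltonian are
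$$S_0=\Big\{\int_{\mathbb T}w(\theta)Q_\theta\,d\theta:\ 0\le w\le1\Big\},\qquad H(\eta)=\int_{\mathbb T}(\operatorname{tr}Q_\theta\eta)_+\,d\theta ,$$
where $d\theta$ is the Haar probability. Put $h_0=\ell(S_0)$. An *averaged extremal* is an optimal extremal of $S_0$ for a $\mathbb T$-invariant extremal norm. By PMP it lies on the level $H=h_0$.

**Lemma 2.4.** *Let $(\varepsilon_n,\omega_n)\to(0,\omega_0)$. Let $h_n$, $v_n$ and $(x_n,p_n)$ be the exponents, extremal norms and optimal extremals of (2.3). Then $h_n\to h_0$. Along a subsequence, $(x_n,p_n)$ converges in the rotating frame, locally uniformly, to an averaged extremal.*

*Proof.* Since $|h_n|\le\|Q\|$, we may assume $h_n\to h$ and $v_n\to v\neq0$. The control $u=0$ gives $v(R_{s\omega_0}x)\le v(x)$ for $s\ge0$, so $v$ is $\mathbb T$-invariant.

The images of $dt$ under $t\mapsto(t,\theta_n(t))$ tend to $dt\,d\theta$. Hence weak limits of $u_nQ_{\theta_n}$ take values in $S_0$. Conversely, the controls $w(\theta_n(t))$ with $w$ continuous show that $v$ does not increase along $S_0-h$. So $\ker v$ is invariant under $\mathbb T$ and $S_0$, hence under $Q$, and $v$ is a norm. The extremals are therefore uniformly bounded and, in the rotating frame, uniformly Lipschitz. Pass to the limit and use Lemma 2.2. ∎

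### 2.3 Regular averaged systems

Given an averaged extremal $\bar\eta=\bar x\bar p^\top$, put
$$\iota(t,\theta)=R_\theta\bar\eta(t)R_\theta^{-1},\qquad f(t,\theta)=\operatorname{tr}(Q_\theta\bar\eta(t)),\qquad Z=\{f=\partial_{\omega_0}f=0\},$$
where $\partial_{\omega_0}$ is the derivative in $\theta$ along $\omega_0$. We impose four conditions.

**(R1)** Every averaged extremal has the form $t\mapsto\iota(t+t_0,\theta_0)$. The map $\iota$ induces a $C^1$ embedding of a two-torus $(\mathbb R\times\mathbb T)/\Gamma$, with $\Gamma$ a closed subgroup; call its image $\mathcal T$. If $k=2$, then $\bar\eta$ is constant.

**(R2)** Zero is a regular value of $f$, and $\iota(Z)$ is finite.

By PMP, the control of $\bar\eta$ is $M(t)=\int_{f(t,\cdot)>0}Q_\theta\,d\theta$. The measure $m=\delta(f)\,dt\,d\theta$ gives no mass to $Z$. It has the form $m_t(d\theta)\,dt$, with $m_t(\mathbb T)$ locally integrable.

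Write a variation of the projector $\bar\eta$ as $\zeta=\xi\bar p^\top+\bar x\psi^\top$, with $\xi\perp\bar p$ and $\psi\perp\bar x$. The linearized equation is
$$\dot\xi=(M-h_0)\xi+N\bar x,\qquad \dot\psi=-(M-h_0)^\top\psi-N^\top\bar p,\qquad N=\int\operatorname{tr}(Q_\theta\zeta)\,Q_\theta\,dm_t . \tag{2.5}$$
Equivalently, $\dot\zeta=[M,\zeta]+[N,\bar\eta]$. It preserves the symplectic form $\sigma(\zeta_1,\zeta_2)=\langle\psi_1,\xi_2\rangle-\langle\psi_2,\xi_1\rangle$.

The partial derivatives of $\iota$ at $\theta=0$ span an isotropic plane $E^0$ of bounded solutions, which we call *tangent*. Let $E\supset E^0$ be the space of solutions that are $\sigma$-orthogonal to $E^0$. Up to a rotation, (2.5) has periodic or constant coefficients, so it has a monodromy.

**(R3)** The monodromy on $E/E^0$ has no eigenvalue of modulus one.

**(R4)** The flow of $\dot x=(M-h_0)x$ contracts areas exponentially.

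We call $(\mathbb T,Q)$ *regular* if (R1)–(R4) hold. The next two sections prove the following result.

**Theorem 2.6.** *If $(\mathbb T,Q)$ is regular, there are $(\varepsilon,\omega)$ arbitrarily close to $(0,\omega_0)$ for which (2.3) has no periodic optimal control.*

## 3 General properties of extremals

Assume regularity, and take a sequence as in Lemma 2.4. We work in the rotating frame, carrying the norms along, and pass to subsequences freely. By (R1) we may suppose $\eta_n\to\bar\eta$.

The switching function is $\varphi_n(t)=\operatorname{tr}(Q_{\theta_n(t)}\eta_n(t))$. By PMP, $u_n=1$ where $\varphi_n>0$ and $u_n=0$ where $\varphi_n<0$.

Let $d_n\to0$ be any positive sequence, with no relation to $\varepsilon_n$. Let $\mu_n$ be the image of $dt/d_n$ under
$$t\mapsto\big(t,\theta_n(t),\varphi_n(t)/d_n\big)\in\mathbb R\times\mathbb T\times\mathbb R .$$

### 3.1 Transversal switchings

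**Lemma 3.1.** *Outside $Z\times\mathbb R$, the measures $\mu_n$ converge vaguely to $m\otimes ds$.*

*Proof.* Let $b(t,\theta)$ be smooth, with compact support disjoint from $Z$. We have
$$\varepsilon_n\dot\varphi_n=\operatorname{tr}([Q_{\theta_n},J_{\omega_n}]\eta_n)=\partial_{\omega_0}f(t,\theta_n)+o(1).$$
On a fixed neighbourhood of $s=0$, the image of $b(t,\theta_n(t))\,dt$ under $\varphi_n$ has density
$$\varrho_n(s)=\sum_{\varphi_n(t)=s}b(t,\theta_n(t))/|\dot\varphi_n(t)|.$$
There are $O(1/\varepsilon_n)$ terms, each of size $O(\varepsilon_n)$. When $s$ changes by $\Delta s$, each point $(t,\theta_n(t))$ moves by $O(\Delta s)$. So the $\varrho_n$ are uniformly Lipschitz.

By equidistribution they converge weakly, hence uniformly, to the density of the image of $b\,dt\,d\theta$ under $f$. Its value at $0$ is $\int b\,dm$. ∎

Suppose that a control $\tilde u_n$ follows the sign of $\varphi_n+d_n\gamma(t,\theta_n)+o(d_n)$, with $\gamma$ continuous. On any region where $\mu_n\to m\otimes ds$, integration in $s$ gives the following limits of measures on $\mathbb R\times\mathbb T$:
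$$\frac{\tilde u_n-u_n}{d_n}\,dt\to\gamma\,m,\qquad \frac{|\tilde u_n-u_n|}{d_n}\,dt\to|\gamma|\,m,\qquad \frac{(\tilde u_n-u_n)\varphi_n}{d_n^2}\,dt\to-\frac{\gamma^2}2\,m. \tag{3.2}$$

The next lemma says that an optimal extremal can be moved along $\mathcal T$ at negligible cost.

**Lemma 3.3.** *Let $\zeta\in E^0$. Let $I_n$ be subsets of a bounded interval on which $(t,\theta_n(t))$ tends uniformly to $Z$. There are controls $\tilde u_n$, equal to $u_n$ on $I_n$, and corresponding solutions of (2.1) with $v_n(\tilde x_n)\le1$ and $v_n^*(\tilde p_n)\le1$, such that, locally uniformly,*
$$\langle\tilde p_n,\tilde x_n\rangle=1+o(d_n^2),\qquad \tilde x_n\tilde p_n^\top=\eta_n+d_n\zeta+o(d_n).$$

*Proof.* Take a continuous $\gamma$ with compact support disjoint from $Z$. Where $\gamma\neq0$, let $\tilde u_n$ follow the sign of $\varphi_n+d_n\gamma$; elsewhere let $\tilde u_n=u_n$. Let $\tilde x_n=x_n$ in the far past and $\tilde p_n=p_n$ in the far future. The bounds on the norms then hold.

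Put $\tilde N=\int\gamma Q_\theta\,dm_t$. By (3.2), $\tilde x_n=x_n+d_n\tilde\xi+o(d_n)$ and $\tilde p_n=p_n+d_n\tilde\psi+o(d_n)$. Here $\tilde\xi,\tilde\psi$ solve (2.5) with $\tilde N$ in place of $N$, and vanish in the far past and the far future respectively. Moreover,
$$\langle\tilde p_n,\tilde x_n\rangle=1+\int(\tilde u_n-u_n)\langle p_n,Q_{\theta_n}\tilde x_n\rangle\,dt=1+d_n^2\,\mathcal J+o(d_n^2),$$
$$\mathcal J=-\frac12\int\gamma^2dm+\int\langle\bar p,\tilde N\tilde\xi\rangle\,dt .$$

For $\gamma$ supported in a fixed time interval, $\tilde\xi$, $\tilde\psi$ and $\mathcal J$ depend continuously on $\gamma\in L^2(m)$. Since $m(Z)=0$, we can approximate their values for
$$\gamma=\alpha(t)\operatorname{tr}(Q_\theta\zeta(t)),\qquad \alpha(t)=\alpha_1(t/L),$$
where $\alpha_1$ is a smooth cutoff equal to $1$ near $0$.

For this $\gamma$ we have $\tilde N=\alpha N$ and $\tilde\xi=\alpha\xi+\xi_1$, where $\dot\xi_1=(M-h_0)\xi_1-\dot\alpha\xi$ and $\xi_1\perp\bar p$. On $\bar p^\perp$, the norm $|\xi_1|$ is comparable to $|\xi_1\wedge\bar x|$. So (R4) gives $\xi_1=O(1/L)$, and dually $\tilde\psi=\alpha\psi+O(1/L)$. We also have
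$$\int\gamma^2dm_t=\alpha^2\big(\langle\bar p,N\xi\rangle+\langle\psi,N\bar x\rangle\big),\qquad \frac d{dt}\langle\psi,\xi\rangle=\langle\psi,N\bar x\rangle-\langle\bar p,N\xi\rangle,$$
$$\frac d{dt}\langle\psi,\xi_1\rangle=-\langle\bar p,N\xi_1\rangle-\dot\alpha\langle\psi,\xi\rangle .$$
Integration by parts gives $\mathcal J=\int\dot\alpha\langle\psi,\xi_1\rangle\,dt=O(1/L)$. A diagonal argument with $L\to\infty$ finishes the proof. ∎

### 3.2 Grazing switchings

**Lemma 3.4.** *The convergence $\mu_n\to m\otimes ds$ holds on all of $\mathbb R\times\mathbb T\times\mathbb R$.*

*Proof.* Otherwise mass accumulates on $Z\times\mathbb R$. Then there are $K,\kappa>0$ and sets $I_n$ of measure $\kappa d_n$ in a bounded interval, on which $|\varphi_n|\le Kd_n$ and $\iota(t,\theta_n(t))$ tends to one point of $\iota(Z)$. We may assume that $u_n\le\frac12$ on $I_n$; the case $u_n\ge\frac12$ is symmetric.

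For $\zeta\in E^0$, the function $\operatorname{tr}(Q_\theta\zeta)$ is a directional derivative of $f$. By (R2) we can choose $\zeta$ so that it takes any prescribed value $g$ at that point. Apply Lemma 3.3. Then add $\frac12$ to $\tilde u_n$ on $I_n$, and let $\hat x_n$ be the resulting trajectory that equals $\tilde x_n$ in the past.

On $I_n$ we have $|\hat x_n-\tilde x_n|=O(\kappa d_n)$, with a constant independent of $\zeta$. Hence, for large $t$,
$$1\ge\langle\tilde p_n,\hat x_n\rangle=\langle\tilde p_n,\tilde x_n\rangle+\frac12\int_{I_n}\langle\tilde p_n,Q_{\theta_n}\hat x_n\rangle\,dt\ \ge\ 1+\frac{\kappa d_n^2}2\big(g-K-O(\kappa)-o(1)\big).$$
This is false when $g$ is large. ∎

### 3.3 Differences of extremals

**Lemma 3.5.** *Let $\hat\eta_n$ be a second optimal extremal for $v_n$. Suppose that it does not coincide with $\eta_n$ on $[-1,1]$ and that $\hat\eta_n(0)-\eta_n(0)\to0$. Then $\hat\eta_n(0)\ne\eta_n(0)$ for large $n$. Along a subsequence,*
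$$\frac{\hat\eta_n-\eta_n}{|\hat\eta_n(0)-\eta_n(0)|}$$
*converges locally uniformly to an element of $E$.*

*Proof.* Fix $L\ge1$ and let $d_n=\max_{[-L,L]}|\hat\eta_n-\eta_n|$. By (R1), $d_n\to0$. The function $\zeta_n=(\hat\eta_n-\eta_n)/d_n$ satisfies
$$\dot\zeta_n=u_n[Q_{\theta_n},\zeta_n]+d_n^{-1}(\hat u_n-u_n)[Q_{\theta_n},\hat\eta_n].$$
The two controls differ only where $\varphi_n=O(d_n)$. The time marginal of $m$ has no atoms, so Lemma 3.4 makes the $\zeta_n$ equicontinuous on $[-L,L]$. Let $\zeta_*$ be a limit.

The control $\hat u_n$ follows the sign of $\varphi_n+d_n\operatorname{tr}(Q_{\theta_n}\zeta_n)$. By (3.2), $\zeta_*$ solves (2.5). It is not identically zero, so $\zeta_*(0)\neq0$. We may therefore take $d_n=|\hat\eta_n(0)-\eta_n(0)|$ instead, and obtain convergence for every $L$.

It remains to show that $\sigma(\zeta,\zeta_*)=0$ for $\zeta\in E^0$. At time $0$, take a cyclic list of points $(\xi_i,\psi_i)$ on the two lines $\mathbb R\zeta$ and $\zeta_*+\mathbb R\zeta$. Apply Lemma 3.3 to $\eta_n$ or to $\hat\eta_n$. This gives pairs $(x^i,p^i)$ in the unit balls, displaced from $\eta_n(0)$ by $d_n(\xi_i,\psi_i)+o(d_n)$, and therefore
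$$\prod_i\frac{\langle p^i,x^{i+1}\rangle}{\langle p^i,x^i\rangle}\le1+o(d_n^2).$$
The product does not change if the vectors are rescaled. Rescale them so that $x^i-x_n\perp p_n$ and $p^i-p_n\perp x_n$. Then $\langle p^i,x^j\rangle=1+d_n^2\langle\psi_i,\xi_j\rangle+o(d_n^2)$, and so
$$\sum_i\langle\psi_i,\xi_{i+1}-\xi_i\rangle\le0 .$$
Use the parallelogram $0,\ s\zeta,\ \zeta_*+s\zeta,\ \zeta_*$, and subdivide its sides parallel to $\zeta$ more and more finely. We obtain $s\,\sigma(\zeta,\zeta_*)\le\langle\psi_*,\xi_*\rangle$ for all real $s$. Hence $\sigma(\zeta,\zeta_*)=0$. ∎

**Proposition 3.6.** *The limit in Lemma 3.5 belongs to $E^0$.*

*Proof.* By (R3), $E=E^0\oplus E^s\oplus E^u$, where $E^s$ and $E^u$ are stable and unstable. The values of these solutions form continuous $\mathbb T$-equivariant bundles over $\mathcal T$. Extend the norm of the $E^u$-component to a continuous $\mathbb T$-invariant family of seminorms $|\cdot|_u$ on $\operatorname{End}W$, with base point near $\mathcal T$.

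Suppose that a limit satisfies $|\zeta_*(0)|_u>\kappa$ for some $\kappa\in(0,1)$. Choose $L$ such that every nonzero $\zeta\in E$ in the cone $|\zeta|_u\ge\kappa|\zeta|$ lies strictly inside this cone after time $L$, with $|\zeta|_u$ more than doubled.

By Lemma 3.5, arguing by contradiction, the same holds for differences of optimal extremals, provided that $n$ is large and the difference is smaller than some $d_0>0$. Such a difference also grows by at most a fixed factor $K$ in time $L$.

Now iterate. For each $d<d_0$ and all large $n$, we reach two points whose difference lies in the cone and has length in $[d,Kd]$. As $n\to\infty$, they tend to two points of $\mathcal T$, by Lemma 2.4. Letting $d\to0$ gives a nonzero tangent vector of $\mathcal T$ in the cone, which is impossible. Reversing time excludes a stable component. ∎

## 4 The rotation number

*Proof of Theorem 2.6.* We return to the fixed frame. Let $\operatorname{pr}$ be a $\mathbb T$-equivariant $C^1$ retraction of a neighbourhood of $\mathcal T$ onto $\mathcal T$. For $(\varepsilon,\omega)$ close to $(0,\omega_0)$ and any extremal norm $v$, the following hold.

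- All optimal extremals stay close to $\mathcal T$ (Lemma 2.4).
- Two of them that agree at one time agree at all times (Lemma 3.5).
- The map $\operatorname{pr}$ is injective on the set of their values. Otherwise some limit of normalized differences would lie in $\ker d\operatorname{pr}$, contrary to Proposition 3.6.

Identify $\mathcal T$ with $\mathbb R^2/\mathbb Z^2$ so that $\iota$ is linear. The curve $\vartheta=\operatorname{pr}\eta$ satisfies $\dot\vartheta=\varepsilon^{-1}\partial_\omega\iota+O(1)$, so we may assume that its first coordinate increases. The lifts of all these curves are graphs of functions $g:\mathbb R\to\mathbb R$. Any two are equal or disjoint, and the family is $\mathbb Z^2$-invariant.

By Poincaré's argument (see [4]), each $g$ has a slope $r$ with $|g(q)-g(0)-qr|\le1$ for all integers $q$. Disjoint graphs have the same slope. So $r=r(\varepsilon,\omega,v)$ is well defined.

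Limits of optimal extremals are optimal extremals, so this uniform bound makes $r$ continuous. The triples $(\varepsilon,\omega,v)$ over a compact segment of parameters form a compact set with nonempty convex fibres. This set is therefore connected.

The function $r$ is not constant. If $k=2$, the mean direction of $\vartheta$ is within $O(\varepsilon)$ of the direction of $\partial_\omega\iota$, which varies with $\omega$. If $k=1$, Lemma 2.4 gives, uniformly in $t$,
$$\vartheta(t+1)-\vartheta(t)=\varepsilon^{-1}\partial_\theta\iota+\partial_t\iota+o(1).$$
So the mean direction differs from that of $\partial_\theta\iota$, but tends to it as $\varepsilon\to0$. In both cases we can choose $(\varepsilon,\omega,v)$ with $r$ irrational.

Suppose that a $T$-periodic control is optimal for these parameters. Its normalized monodromy has spectral radius $1$, so it is conjugate to an isometry on some invariant line or plane. Trajectories starting there are recurrent, hence $v$ is constant along them.

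A plane is impossible near $(0,\omega_0)$. It would give two optimal extremals with the same control and orthogonal initial vectors. In the limit, $\dot x=(M-h_0)x$ would have two independent solutions bounded on $\mathbb R$, contrary to (R4).

Thus $x(T)=\pm x(0)$. The vectors $p(0)$ that complete $x$ to an optimal extremal form a nonempty compact convex set. The linear map $p(0)\mapsto\pm p(T)$ preserves this set, so it has a fixed point there. The corresponding $\eta$ is periodic, and $r$ is rational. This is a contradiction. ∎

## 5 Two regular systems

In this section $P$ is a symmetric operator whose largest eigenvalue $\lambda$ is simple. We let $e$ be a unit eigenvector for $\lambda$, and put $D=\lambda-P$ and $D_\theta=R_\theta^{-1}DR_\theta$.

### 5.1 Two fast frequencies

**Proposition 5.1.** *Let $k=2$. Suppose that $\mathbb T$ and $P$ together act irreducibly and that the orbit $\mathbb Te$ has dimension two. For small $\rho>0$, the system with $Q=\rho^2-D$ is regular, and $0<h_0\le\rho^2$.*

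*Proof.* The elements of $S_0$ are symmetric, so $h_0$ is the maximum of $F(x)=H(xx^\top)$ on the unit sphere. The function $F$ vanishes unless $x$ is within $O(\rho)$ of $\pm\mathbb Te$.

Let $x$ be proportional to $e+\rho\xi$, with $\xi$ orthogonal to $e$ and to the orbit. Let $\Gamma_e\subset\mathbb T$ be the finite stabilizer of the line $\mathbb Re$. Substituting $\theta=\kappa+\rho\vartheta$, with $\kappa\in\Gamma_e$, gives
$$\rho^{-4}F\to\text{const}\sum_{\kappa\in\Gamma_e}\big(1-q(R_\kappa\xi)\big)_+^2,\qquad q(\xi)=\min_\vartheta\langle D(\xi+J_\vartheta e),\xi+J_\vartheta e\rangle .$$
The convergence is uniform. It is $C^2$ near $\xi=0$, where the domains of integration tend smoothly to ellipses.

The form $q$ is positive definite. So, up to sign, $F$ attains its maximum on a single two-dimensional orbit $\mathbb Tx_0$, and the maximum is transversally nondegenerate. For $\bar\eta=x_0x_0^\top$, the set $\{f=0\}\subset\mathbb T$ is a finite union of regular analytic ovals. This gives (R2).

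The operator $D_0=h_0-M$ is nonnegative and annihilates $x_0$. Divided by the measure of $\{f>0\}$, it tends to an average of the $D_\kappa$, $\kappa\in\Gamma_e$. So it is positive definite on $x_0^\perp$, which gives (R4).

Along any averaged extremal, $\frac d{dt}\ln|x|\le F(x/|x|)-h_0\le0$. Since $\ln|x|$ is bounded, the direction of $x$ accumulates on $\pm\mathbb Tx_0$ at both ends of time. There $v/|\cdot|$ is constant, so $|x|$ is constant. Hence $x$ is almost everywhere a top eigenvector of the control, with eigenvalue $h_0$. Thus $x$ is constant, and its direction maximizes $F$. The same argument applies to $p$, and simplicity of the eigenvalue gives $p\parallel x$. This proves (R1).

Finally, scale $\bar x=\bar p=x_0$ and put
$$G=\int(Q_\theta x_0)(Q_\theta x_0)^\top dm_t,\qquad N_0=D_0-2G .$$
The Hessian of $F$ at $x_0$ is $-2N_0$. So $N_0\ge0$ on $x_0^\perp$, and its kernel is tangent to the orbit. For $a=\xi+\psi$ and $b=\xi-\psi$, equation (2.5) reads $\dot a=-D_0b$, $\dot b=-N_0a$. Here
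$$E^0=\{b=0,\ a\in\ker N_0\},\qquad E=\{b\perp\ker N_0\}.$$
The form $\langle a,b\rangle$ descends to $E/E^0$. Its derivative $-\langle D_0b,b\rangle-\langle N_0a,a\rangle$ is negative definite there, which gives (R3). ∎

### 5.2 A planar problem

The group $\mathrm{SL}_3(\mathbb R)$ contains no compact two-torus. Its second frequency will come from the system
$$\dot y=w,\qquad \dot w=u-\nu(a+b)w-\nu^2ab\,y,\qquad |u|\le1, \tag{5.2}$$
with running reward $w^2-y^2-l$. Here $a,b>0$ are fixed, and we write $z=(y,w)$.

**Lemma 5.3.** *For small $\nu>0$ there are $l_*>0$ and a centrally symmetric periodic trajectory $z_*$ with the following properties.*

1. *Let $l\ge l_*$, and let $z$ be a trajectory bounded on $\mathbb R$ such that, for some $K$ and all $t_1,t_2$,*
$$\Big|\int_{t_1}^{t_2}(w^2-y^2-l)\,dt\Big|\le K\min_\pm|z(t_2)\pm z(t_1)|. \tag{5.4}$$
*Then $l=l_*$ and $z$ is a time shift of $z_*$.*
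2. *The trajectory $z_*$ has at most one lift to a normal Pontryagin extremal with zero Hamiltonian. Such a lift switches transversally and is a hyperbolic periodic orbit in that level.*

*Proof.* Rescaling time and $y$ removes $\nu$ from (5.2). Hence trajectories bounded on $\mathbb R$ satisfy $|\dot w|\le K_0$, with $K_0$ independent of $\nu$.

An *excursion* is a maximal time interval on which $w\neq0$; by symmetry consider $w>0$. An infinite excursion has reward $-\infty$. For a finite one, going from $y=-x_0$ to $y=x_1$, add to the reward the increment of $\beta y^2$, where $|\beta|\le\frac12$. The result is
$$I=\int_{-x_0}^{x_1}\Big(w-\frac{y^2+l}{w}+2\beta y\Big)dy .$$
The integrand increases with $w$, and $w^2\le K_0(x_0+x_1)$. So $I$ is at most a positive multiple of
$$\int_{-x_0}^{x_1}\big(2K_0(x_0+x_1)-y^2/2-l\big)\,dy .$$
For $l\ge\frac18$, this is negative outside a fixed compact subset of $\{x_0+x_1>0\}$.

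On that compact set, for small $\nu$, the function $w(y)$ is pointwise largest for the excursion that uses $u=1$ and then $u=-1$. Let $\Sigma(x_0,x_1)$ be the reward of this excursion. It depends smoothly on $(x_0,x_1,\nu,l)$, and $I\le\Sigma+\beta(x_1^2-x_0^2)$. For $\nu=0$ the duration is $T=2\sqrt{x_0+x_1}$, and
$$\Sigma=T\Big(\frac5{24}-l-\frac{(T^2-5)^2}{120}-\frac{(x_1-x_0)^2}4\Big).$$
By the implicit function theorem, for small $\nu$ there are $(l_*,\beta,x_*)$ near $(\frac5{24},0,\frac58)$ such that $\Sigma+\beta(x_1^2-x_0^2)$ has maximum $0$, attained only at $(x_*,x_*)$. Let $z_*$ consist of this excursion and its negative.

For part 1, put $G(t)=\int_0^t(w^2-y^2-l)\,ds+\beta y(t)^2$. By (5.4), $G$ is bounded, so all excursions are finite. It is nonincreasing on the zero set of $w$.

Consider excursions whose endpoints stay away from $(x_*,x_*)$. For them, $I\le0$ remains true when $l$ is lowered slightly, so they lose an amount proportional to their duration. The same is true of time spent in $\{w=0\}$. Hence, at both ends of time, there are zeros of $w$ at which $z$ tends to $(\pm x_*,0)$.

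By (5.4), the two limits of $G$ along these zeros are equal. So $G$ is constant on the zero set of $w$. This forces $l=l_*$, and every excursion is one of the two excursions of $z_*$.

For part 2, the Hamiltonian is $q_1w+q_2\dot w+w^2-y^2-l_*$, and $u=\operatorname{sign}q_2$. On its zero level, $q_2=0$ implies $w\ne0$ and
$$\dot q_2=-(w^2+y^2+l_*)/w\neq0 .$$
By the first variation formula, $q_1=-\partial_0\Sigma$ at the start of an upward excursion and $q_1=-\partial_1\Sigma$ at its end. This determines the lift. Nearby extremals correspond to solutions of
$$\partial_1\Sigma(x_{j-1},x_j)+\partial_0\Sigma(x_j,x_{j+1})=0 .$$
At $\nu=0$ and $(x_*,x_*)$ we have $\partial_0^2\Sigma=\partial_1^2\Sigma=-23T/30$ and $\partial_0\partial_1\Sigma=7T/30$. The multipliers solve $7s^2-46s+7=0$, so they lie off the unit circle. This persists for small $\nu$. ∎

### 5.3 One fast frequency

Let $W=V_{m_1,m_2}$ with $m_1,m_2>0$, with a Euclidean structure compatible with transposition. Let $P=\operatorname{diag}(p_1,p_2,p_3)\in\mathfrak{sl}_3(\mathbb R)$ with $p_1>p_2>p_3$, so that $e$ is a highest weight vector. Let $\mathbb T$ be generated by $J=E_{21}-E_{12}$.

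**Proposition 5.5.** *There are $\tilde P\in\mathfrak{sl}_3(\mathbb R)$ and $c\in\mathbb R$ such that the system with $Q=\tilde P-c$ is regular, with $h_0>0$ and with $(\tilde P,c,h_0)$ arbitrarily close to $(P,\lambda,0)$.*

*Proof.* We have $Je\ne0$, and the stabilizer of $\mathbb Re$ in $\mathbb T$ is $\{0,\pi\}$. The nonzero vectors $E_{31}e$ and $E_{32}e$ are eigenvectors of $D$, with distinct eigenvalues $a=p_1-p_3$ and $b=p_2-p_3$. They span a plane $U$ orthogonal to $e$ and $Je$.

Take $C$ in the span of $E_{31},E_{32},E_{13},E_{23}$. Then $Ce$ and $C^\top e$ can be arbitrary vectors of $U$. Also, $R_\pi$ commutes with $P$ and anticommutes with $C$.

*Step 1: the model.* On $\{e,Je\}^\perp$ consider the system
$$\dot\xi=-D\xi+u\,Ce,\quad|u|\le1,\qquad\text{with reward }\ u\langle C^\top e,\xi\rangle-l. \tag{5.6}$$
Fix $\nu$ as in Lemma 5.3, and take $Ce=E_{31}e+E_{32}e$. In suitable linear coordinates and time units, the restriction of (5.6) to $U$ is (5.2). Modulo derivatives of quadratic forms,
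$$uy\equiv-w^2+\nu^2ab\,y^2,\qquad uw\equiv\nu(a+b)w^2 .$$
So we can choose $C^\top e\ne0$ such that the reward is $w^2-y^2-l$, up to such a derivative.

Put $\tilde P=P+\rho C$ and $c=\lambda+\rho^2l$, so that $Q=-D+\rho C-\rho^2l$. The elements $J$ and $\tilde P$ generate $\mathfrak{sl}_3(\mathbb R)$. Indeed, the isotypic components of $\tilde P$ under $\operatorname{ad}J$ include $\rho C$ and a nonzero multiple of $\operatorname{diag}(1,1,-2)$. The latter separates the upper and lower parts of $C$, and $J$ then produces all four root vectors above. So the system is irreducible.

The exponent $h_0$ is continuous in $l$. It vanishes for large $l$ and is large for very negative $l$. Choose $l=l(\rho)$ so that $h_0=\rho^4$, and let $\rho\to0$.

The intervals of length $\rho^{4/3}$ centred at $0$ and at $\pi$ give elements of $S_0-h_0$ that are positive multiples of $-D\pm\rho C-\rho^2l+O(\rho^{8/3})$. Alternate them as prescribed by $z_*$. By second-order perturbation of a simple eigenvalue, the resulting exponent is $\rho^2(l_*-l)+o(\rho^2)$. It cannot be positive, so $\liminf l\ge l_*$.

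*Step 2: a priori bounds.* Take an averaged extremal. Let $\mu$ be the uniform probability on $\{\theta:\operatorname{tr}Q_\theta\eta>0\}$, and use a new time whose speed is the measure of this set. Then
$$\dot x=\Big(\int Q_\theta\,d\mu-\kappa\Big)x,\qquad \kappa=\int\operatorname{tr}(Q_\theta\eta)\,d\mu>0 .$$
Since $\langle Ce,e\rangle=0$, there is a constant $K$ with $\langle Qy,y\rangle\le-\frac12\langle Dy,y\rangle+\rho^2(K-l)$ for all unit vectors $y$. Write $\hat x,\hat p$ for the directions of $x,p$, and put
$$g=\ln\frac{|x|}{|p|},\qquad \Delta=\int\big(\langle D_\theta\hat x,\hat x\rangle+\langle D_\theta\hat p,\hat p\rangle\big)\,d\mu .$$
Then $\dot g\le-\Delta/2+2\rho^2(K-l)$, and $g$ is bounded. Hence $l\le K$. Call a time *good* if $\Delta\le5K\rho^2$. Good times are unbounded in both directions, and $g$ decreases between them.

At a good time, $\hat x$ and $\hat p$ are within $O(\rho)$ of a common point of $\pm\mathbb Te$. Invariance of the norm gives
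$$|\langle p(t_2),R_\theta x(t_1)\rangle|\le1\qquad\text{for all }t_1,t_2,\theta. \tag{5.7}$$
So the values of $g$ at good times differ by $O(\rho^2)$, and its oscillation on $\mathbb R$ is $O(\rho^2)$. It follows that $\int\Delta=O(\rho^2)$ on every unit interval. The directions $\hat x,\hat p$ move with speed $O(\sqrt\Delta+\rho)$. Therefore $\eta$ stays within $O(\rho)$ of the $\mathbb T$-orbit of $ee^\top$. By (5.7) with $t_1=t_2$, we also have $\operatorname{tr}(J\eta)=0$.

*Step 3: reduction by $\mathbb T$.* After a rotation, $x$ and $p$ are proportional to $e+\rho\xi$ and $e+\rho\psi$. Here $\xi,\psi\perp e$ are bounded and $\xi+\psi\perp Je$. Since $\operatorname{tr}(J\eta)=0$, their components along $Je$ are $O(\rho)$. The remaining components are coordinates on the reduced space $\{\operatorname{tr}J\eta=0\}/\mathbb T$. They are defined up to the involution induced by $R_\pi$, which is $-1$ on $U$. The reduced symplectic form, divided by $\rho^2$, tends to the standard one.

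The function $\theta\mapsto\operatorname{tr}(Q_\theta\eta)$ has two nondegenerate maxima, within $O(\rho^2)$ of $0$ and $\pi$, and is negative away from them. The Morse lemma with parameters gives
$$H=\text{const}\cdot\rho^3\big((L^+)_+^{3/2}+(L^-)_+^{3/2}\big).$$
The functions $L^\pm$ are smooth. On bounded sets they differ by $o(1)$ in $C^\infty$ from
$$-\langle\psi,D\xi\rangle\pm\big(\langle\psi,Ce\rangle+\langle C^\top e,\xi\rangle\big)-l ,$$
which are the Hamiltonians of (5.6) for $u=\pm1$.

On the level $H=\rho^4$ we have $\max L^\pm=O(\rho^{2/3})$. In the time of Step 2, up to a factor $1+o(1)$, the reduced vector field on this level is
$$\tfrac{1+u}2\,\vec L^+ +\tfrac{1-u}2\,\vec L^-. \tag{5.8}$$
Here $u$ is a continuous function of $L^+-L^-$, equal to its sign outside an interval of length $O(\rho^{2/3})$. Thus any limit of averaged extremals is a bounded extremal of (5.6) with zero Hamiltonian. By boundedness, $\xi,\psi\in U$ in the limit.

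The measure $\mu$ lies within $o(\rho)$ of $\{0,\pi\}$, with masses $\frac{1\pm u}2+o(1)$, and $\kappa=o(\rho^2)$. Hence
$$\rho^{-2}\frac d{dt}\ln|x|=-\langle D\xi,\xi\rangle+u\langle Ce+C^\top e,\xi\rangle-l+o(1).$$
In the limit, the right side is the reward of (5.6) plus the derivative of $|\xi|^2/2$. On the other hand, (5.7) bounds $\rho^{-2}\big|\ln(|x(t_1)|/|x(t_2)|)\big|$ by a constant times $|\xi(t_1)-\xi(t_2)|$. This remains true after applying the involution to $\xi(t_1)$.

So the limit satisfies (5.4). By Lemma 5.3, $l\to l_*$, and all averaged extremals stay uniformly close to the lift of $z_*$.

*Step 4: regularity.* The lift of $z_*$ is hyperbolic for (5.6). This follows from Lemma 5.3 on $U$, and from $D>0$ on the remaining directions.

Near a switching, the derivative of $L^+-L^-$ along (5.8) is a nonzero Poisson bracket that does not depend on $u$. Take $L^+-L^-$ as the independent variable there. The resulting equation is smooth in the state, and $u$ is a bounded function of the independent variable that tends to its sign. So the return maps converge in $C^1$ to the return map of the model.

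For small $\rho$ there is therefore exactly one complete orbit near the lift. It is periodic and hyperbolic, and it avoids the fixed points of the involution. This gives (R1).

The zeros of $f(t,\cdot)$ are simple, except at the finitely many instants per period when $L^+$ or $L^-$ vanishes. At those instants the same bracket gives $\partial_tf\ne0$. This is (R2).

Taking $L^\pm$ as the independent variable shows that the flow of $H$ is $C^1$ across those instants. So its differential solves (2.5) throughout. The monodromy on $E/E^0$ is then the differential of the reduced return map, which gives (R3).

Finally, the normalized control in Step 2 is within $O(\rho)$ of some $-D_\theta$. The sum of the two largest eigenvalues of $-D_\theta$ is negative, which gives (R4). ∎

## 6 Discussion of cases

We use standard structure theory; see [6] and [11]. The image of $\mathfrak g$ in a block $V_i$ is reductive, and $V_i$ is isotypic for $\mathfrak s$. There is a Euclidean structure on $V_i$ in which $\mathfrak p$ is symmetric, while $\mathfrak k$ and the compact simple ideals are skew. In this structure, each $Y$ in the radical acts as $\chi_i(Y)$ plus a central skew operator.

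Project a control to $\mathfrak s$, and let $a(t)\in\mathfrak a^+$ be the middle term in the $KAK$ decomposition of the resulting trajectory. Then
$$\ln\|X(t)|V_i\|=\lambda_i(a(t))+\int_0^t\chi_i(A(s))\,ds. \tag{6.1}$$

The implication $1\Rightarrow2$ of the Main Theorem is trivial.

### 6.1 All vertices are tame

We prove $3\Rightarrow1$. The exponent $\ell(S)$ is the largest exponent of a block. The right side of (6.1) is linear in $(\lambda_i,\chi_i)$, and $a(t)\in\mathfrak a^+$. So at each time its maximum over $i$ is attained at a dominant vertex. It is therefore enough to find a periodic optimal control for a block whose vertex $(\lambda,\chi)$ is tame.

If $\lambda=0$, take a constant control that maximizes $\chi$. Otherwise $\lambda=q\lambda_0$ with $q>0$, where $\lambda_0$ is the highest weight of a representation $\tau$ of $\mathfrak s_\lambda$ on $\mathbb R^2$, $\mathbb C^2$, $\mathbb R^3$ or $(\mathbb R^3)^*$. Regard $\tau$ as a representation of $\mathfrak g$. By (6.1), the linear map $A\mapsto\tau(A)+\chi(A)/q$ divides the exponent of every control by $q$. The image system has a periodic optimal control by Corollary A.3. Lift it to $\operatorname{conv}S$ by measurable selection. ∎

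### 6.2 Some vertex is not tame

We prove $2\Rightarrow3$ by contraposition. Let $(\lambda,\chi)$ be a dominant vertex that is not tame, with block $V$. The characters vanish on the Levi subalgebra. So we can choose a regular $P\in\mathfrak a^+$ and an element $Y$ of the radical such that $\Lambda=\lambda(P)+\chi(Y)\ne0$ and
$$\lambda_i(P)+\chi_i(Y)<\Lambda\qquad\text{whenever }(\lambda_i,\chi_i)\ne(\lambda,\chi). \tag{6.2}$$

**Lemma 6.3.** *There are $J\in\mathfrak k$, $\tilde P\in\mathfrak s$, $c\in\mathbb R$ and $h>0$, with $(\tilde P,c,h)$ arbitrarily close to $(P,\lambda(P),0)$, such that on $V$ the pair*
$$\{J-h,\ J+\tilde P-c-h\}$$
*has exponent zero, while each of its periodic controls has negative exponent.*

*Proof.* The ideals of $\mathfrak s$ outside $\mathfrak s_\lambda$ act trivially on $V$. If $\mathfrak s_\lambda\cong\mathfrak{sl}_3(\mathbb R)$, then $V$ is a multiple of some $V_{m_1,m_2}$ with $m_1,m_2>0$. Apply Proposition 5.5 and Theorem 2.6, with $J=\varepsilon^{-1}J_\omega$ and $h$ the exponent of (2.3).

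In all other cases $\mathfrak k\cap\mathfrak s_\lambda$ has rank at least two. Indeed, by the classification [11], the only noncompact simple algebras whose maximal compact subalgebra has rank one are $\mathfrak{sl}_2(\mathbb R)$, $\mathfrak{sl}_2(\mathbb C)$ and $\mathfrak{sl}_3(\mathbb R)$.

Let $d$ be the multiplicity of $\lambda$ in $V$. Passing to $\bigwedge^dV$ multiplies the exponents of controls in $\mathfrak s+\mathbb R\,\mathrm{Id}$ by $d$. There the top eigenvalue of $P$ is simple; let $e$ be a unit eigenvector.

Let $K$ be the compact connected group generated by $\mathfrak k\cap\mathfrak s_\lambda$. By the Iwasawa decomposition, $Ke$ spans an $\mathfrak s_\lambda$-submodule. This submodule is faithful, because $\lambda$ is nonzero on each simple ideal. Take a two-torus $\mathbb T\subset K$. A generic point of $Ke$ has a nonzero component in every $\mathbb T$-isotypic part of the submodule, so its orbit has dimension two. After conjugating $\mathbb T$, we may assume that this point is $e$.

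Split $\bigwedge^dV$ orthogonally into irreducible subspaces for $\mathbb T$ and $P$, and let $W$ be the one that contains $e$. Apply Proposition 5.1 and Theorem 2.6 to $W$. On the other summands, both normalized modes have negative definite symmetric part when $\rho$ is small. Dividing the scalars by $d$ gives the pair on $V$. ∎

It remains to absorb the scalars, which need not belong to $\mathfrak g$. Let $s=\operatorname{sign}\Lambda$, and choose $t\ge0$ with $t\chi_i(Y)<s$ for all $i$. If $s=1$, take $t=0$. If $s=-1$, then $\chi_i(Y)\le\Lambda<0$ because $\lambda_i(P)\ge0$, so any large $t$ works. Put
$$A=\frac{J+\tilde P+Y}{|\chi(Y)+c+h|},\qquad B=\frac{s-t\chi(Y)}h\,J+tY .$$
Both matrices belong to $\mathfrak g$.

On $V$, up to central skew terms, $A-s$ and $B-s$ are positive multiples of the two modes of Lemma 6.3. Multiplying modes by positive constants only reparametrizes trajectories, with bounded distortion. It takes periodic controls to periodic controls with the same monodromy. So on $V$ the pair $\{A,B\}$ has exponent $s$, and every periodic control has a smaller exponent. By (6.1), the same holds on every block with the same $(\lambda,\chi)$.

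On each remaining block, $A-s$ and $B-s$ have negative definite symmetric parts, by (6.2) and the choice of $t$. Thus $\ell(\{A,B\})=s$, and no periodic control attains it. The Main Theorem is proved. ∎

### 6.3 Abstract Lie algebras

*Proof of Corollary 1.3.* If $\mathfrak s$ is $0$, $\mathfrak{sl}_2(\mathbb R)$ or $\mathfrak{sl}_2(\mathbb C)$, every vertex is tame. Otherwise, the tensor product of the adjoint representations of the simple ideals of $\mathfrak s$ has a vertex that is not tame. This proves part 1.

In a faithful representation, each simple ideal of $\mathfrak s$ lies in $\mathfrak s_\lambda$ for some vertex. This gives necessity in part 2.

For sufficiency, start from any faithful representation, with data $(\lambda_i,\chi_i)$. Add the $N$-th symmetric powers of the standard representations of the simple ideals and of their duals, twisted by each $\chi_i$. If $\mathfrak s\neq0$ and $N$ is large, the polytope of the added blocks contains all the points $(\lambda_i,\chi_i)$. So every vertex is tame. ∎

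## A Extremal norms and the Poincaré–Bendixson theorem

**Theorem A.1** (Barabanov [5]; see [10, Theorem 1]). *Every compact convex irreducible set of real matrices has an extremal norm.*

With variation of constants, this shows that the exponent of a block triangular system is the largest exponent of its diagonal blocks.

**Theorem A.2** (Bochi–Morris [8, Theorem 2.4 and Corollary 2.5]). *Let $\mathfrak X$ be a nonempty set of continuous curves $[0,\infty)\to S^2$. Suppose that it is compact for locally uniform convergence, invariant under time shifts, and closed under passing from one curve to another at a time when they agree. Then $\mathfrak X$ contains a periodic or constant curve.*

The following consequence is proved in [8] for finite sets. We give the argument for compact ones.

**Corollary A.3.** *Every nonempty compact subset of $\mathfrak{gl}_n(\mathbb R)$ with $n\le3$, or of $\mathfrak{gl}_2(\mathbb C)$, has a periodic optimal control.*

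*Proof.* In the real case, pass to an irreducible block with the largest exponent. Apply Theorem A.2 to the normalized trajectories on the unit sphere of an extremal norm, and repeat the control over one period.

In the complex case, an invariant complex line gives scalar blocks, and a constant control is optimal. Otherwise $\mathbb C^2$ is real irreducible, or is a sum of two isomorphic irreducible planes. In both cases there is an extremal norm, and we can average it over the unit complex scalars. Apply Theorem A.2 to the projections to $\mathbb{CP}^1$ of the normalized trajectories on its unit sphere. This gives a normalized propagator with an eigenvalue of modulus one, and we repeat its control. ∎

## References

[1] A. A. Agrachev, D. Liberzon, *Lie-algebraic stability criteria for switched systems*, SIAM J. Control Optim. 40 (2001), 253–269.

[2] A. A. Agrachev, M. Motta, *Lyapunov exponents of linear switched systems*, arXiv:2312.11317.

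[3] M.-C. Arnaud, *The link between the shape of the irrational Aubry–Mather sets and their Lyapunov exponents*, Ann. of Math. 174 (2011), 1571–1601.

[4] V. Bangert, *Mather sets for twist maps and geodesics on tori*, Dynamics Reported 1 (1988), 1–56.

[5] N. E. Barabanov, *Absolute characteristic exponent of a class of linear nonstationary systems of differential equations*, Siberian Math. J. 29 (1988), 521–530.

[6] Y. Benoist, J.-F. Quint, *Random Walks on Reductive Groups*, Springer, 2016.

[7] P. Bernard, V. Kaloshin, K. Zhang, *Arnold diffusion in arbitrary degrees of freedom and normally hyperbolic invariant cylinders*, Acta Math. 217 (2016), 1–79.

[8] J. Bochi, I. D. Morris, *A Poincaré–Bendixson theorem for Bebutov shifts and applications to switched systems*, arXiv:2601.05863.

[9] A. Bombrun, J.-B. Pomet, *The averaged control system of fast oscillating control systems*, arXiv:1112.0983.

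[10] Y. Chitour, M. Gaye, P. Mason, *Geometric and asymptotic properties associated with linear switched systems*, arXiv:1409.4524.

[11] A. W. Knapp, *Lie Groups Beyond an Introduction*, 2nd ed., Birkhäuser, 2002.

[12] I. D. Morris, *Stability with respect to periodic switching laws does not imply global stability under arbitrary switching*, arXiv:2510.08074.

[13] E. S. Pyatnitskiy, L. B. Rapoport, *Criteria of asymptotic stability of differential inclusions and periodic motions of time-varying nonlinear control systems*, IEEE Trans. Circuits Syst. I 43 (1996), 219–229.

[14] R. Shorten, F. Wirth, O. Mason, K. Wulff, C. King, *Stability criteria for switched and hybrid systems*, SIAM Review 49 (2007), 545–592.
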